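# On strict complementarity in potential-reduction methods for homogeneous self-dual problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the primal-dual potential-reduction method with an exact, unsafeguarded line search finds a strictly complementary solution of the homogeneous self-dual formulation of a linear program in $n$ variables. Let $n+1+\eta$, with $\eta>0$, be the weight of the duality gap in the potential function. If $\eta\ge n\ge2$, the iterates stay in a neighborhood of the central path that does not depend on the data, and all limit points are strictly complementary. The same holds for every $\eta$ if steps are limited to twice the Newton step. Without that limit, a run that does not terminate always has a limit point with $\tau+\kappa>0$, and has a strictly complementary one if $\eta\ne(n+1)/2$. Termination at a solution with $\tau=\kappa=0$ is possible exactly when $1\le\eta<n$. For $\eta=\sqrt{n+1}$ and $n\ge24$ it can occur from the standard starting point. The neighborhood results extend to symmetric cones with the Nesterov-Todd direction.

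## 1. Introduction

Mizuno and Todd [4] showed that a projective map carries the potential-reduction method of Kojima, Mizuno, and Yoshise [3], applied to the self-dual problem of Ye, Todd, and Mizuno [14], into the corresponding method for the problem of Nesterov, Todd, and Ye [7]. In both formulations, optimal solutions or a certificate of infeasibility are read off from a solution with $\tau+\kappa>0$, and strict complementarity guarantees this inequality. Section 5 of [4] warns that exact line searches may lead to limit points without this property. It leaves the choice between adding a safeguard and hoping that none is needed. Here we determine when that hope is justified.

The known guarantees concern other algorithms. Güler and Ye [2] obtain strictly complementary limit points by forcing the iterates to remain in a neighborhood of the central path. Tütüncü [11] shows that the continuous trajectories of the direction of [3] converge to the analytic center of the optimal face, and in [12] he proves convergence on degenerate problems for a different direction with special step sizes. Ye, Kortanek, Kaliski, and Huang [13] study the decrease of the potential function near the boundary. We know of no published guarantee of strict complementarity for the method of [3] with an unrestricted line search on degenerate problems.

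Our starting point is an inequality for the ratio of the geometric to the arithmetic mean of the complementary products. It shows that a line search preserves centrality without being asked to, provided the step is at most twice the Newton step. This proviso is automatic when the centering parameter is at most one half, the critical value of [4]. Longer steps can destroy centrality. We show in Section 4 that they cannot do so permanently in an infinite run, except possibly for one value of the parameter. Section 5 gives examples that mark the limits of these results, and Section 6 treats symmetric cones. No nondegeneracy or feasibility assumption is made.

## 2. The potential-reduction method

We consider the problem of minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $x\in\mathbf R^n$ and $A$ has full row rank. Let $D$ be the space of all $(x,\tau,s,\kappa)$ such that, for some $y$,
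$$Ax-b\tau=0,\qquad -A^Ty+c\tau-s=0,\qquad b^Ty-c^Tx-\kappa=0 .$$
From now on $N:=n+1$, we append $\tau$ to $x$ and $\kappa$ to $s$ as their $N$th components, and we write $z=(x,s)$. Products and quotients of vectors are componentwise, and $e$ is the vector of ones. Skew-symmetry gives
$$p^Tq'+q^Tp'=0\qquad\text{for all }(p,q),(p',q')\in D. \tag{1}$$

Given a starting point $z^0>0$, let $F:=\{z\in z^0+D:z>0\}$. This is the strictly feasible set of [7], with $y$ omitted. The *standard* starting point is $z^0=(e,e)$. For $z\in F$ define
$$\mu:=x^Ts/N,\qquad w:=xs/\mu,\qquad g:=\Big(\prod_i w_i\Big)^{1/N},\qquad \theta:=\mu_0/\mu ,$$
where $\mu_0$ is the value of $\mu$ at $z^0$. By (1), $\mu$ is affine on $F$. We have $g\le1$, with equality exactly on the central path. The points $(\theta z,\theta)$ are the strictly feasible points of the problem of [14]; see [4, Proposition 1].

A *solution* is a nonnegative $z^*\in D$ normalized by $(x^*)^Ts^0+(s^*)^Tx^0=N\mu_0$. It is *strictly complementary* if $x^*+s^*>0$, and such a solution exists [14]. By (1), $x^Ts^0+s^Tx^0=N(\mu+\mu_0)$ on $F$. Thus $\theta z$ stays bounded as $\mu\to\infty$, and its limit points are solutions.

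Fix $\eta>0$ and put $\lambda:=\eta/N$ and $\delta:=1-\lambda$. The potential function on $F$ is
$$f(z):=(N-\eta)\ln x^Ts-\sum_i\ln x_is_i=-\eta\ln\mu-N\ln g+\text{constant},$$
and the search direction $\Delta z\in D$ is determined by
$$s\Delta x+x\Delta s=\mu(e-\delta w). \tag{2}$$
A step $z^+=z+\alpha\Delta z$ gives $\mu^+=(1+\lambda\alpha)\mu$. By [4, Sections 4 and 5], the points $\theta z$ then move as in the method of [3] for the problem of [14], with weight $N+\eta$ and centering parameter $1/(1+\lambda)$. In units of the Newton step for that problem, the step size is $\alpha_1=(1+\lambda)\alpha/(1+\lambda\alpha)$. Hence
$$\alpha_1\le2\quad\Longleftrightarrow\quad\alpha\delta\le2 .$$
We call such a step *short*, and any other step *long*. If $\eta\ge N$, all steps are short.

Let $\varphi(\alpha):=f(z+\alpha\Delta z)$. The *exact rule* takes a global minimizer of $\varphi$ over the $\alpha>0$ with $z^+\in F$. If there is no minimizer, then $\Delta z\ge0$ and the infimum is approached as $\alpha\to\infty$. In the problem of [14] this is a finite step to $\theta=0$, and the run *terminates* at the solution proportional to $\Delta z$. The *capped rule* is the same, except that only short steps are considered. Every nonterminal step of either rule satisfies
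$$\varphi'(\alpha)\le0. \tag{3}$$
The *limit points of a run* are the limit points of $\theta_kz^k$ if the run is infinite, and the terminal solution otherwise.

Both parts of our first lemma are standard; part (i) is the argument of [2].

**Lemma 1.** *(i) For every $z\in F$ and every solution $z^*$, we have $\theta z\ge g^Nz^*/(3N)$. (ii) In an infinite run of either rule, $\mu_k\to\infty$.*

**Proof:** (i) By (1), $(x^*)^Ts+(s^*)^Tx=N\mu_0$. So $\theta x_i=\mu_0w_i/s_i\ge w_ix_i^*/N$, and similarly for $s_i$. Any $N-1$ components of $w$ have product at most $(N/(N-1))^{N-1}<3$, whence $w_i\ge g^N/3$.

(ii) Let $p=\Delta x/x$, $q=\Delta s/s$, and
$$\rho^2:=\sum_i\frac{(1-\delta w_i)^2}{w_i}=\sum_i\frac1{w_i}-N+\lambda^2N\ge\frac{\min\{1,\lambda^2\}}{\min_iw_i}.$$
From (1) and (2), $\varphi'(0)=-\rho^2$ and $\sum_i w_i(p_i^2+q_i^2)=\rho^2$. Hence, for some $C$ depending only on $N$ and $\eta$, we have $\|(p,q)\|\le C\rho^2$, and $\varphi''(\alpha)\le C\rho^4$ for $\alpha\le1/(2C\rho^2)$. For a small fixed $\varepsilon$, the step $\varepsilon/\rho^2$ is short and reduces $f$ by at least $\varepsilon/2$. So $f(z^k)\to-\infty$, and $g\le1$ gives the result. $\square$

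**Lemma 2.** *If $\eta<1$ or $\eta\ge n$, a terminal solution is strictly complementary.*

**Proof:** At termination $\Delta z$ is nonnegative and complementary. Let $j$ be the number of indices with $\Delta x_i=\Delta s_i=0$. By (2), these indices have $\delta w_i=1$. If $\eta\ge n$, then $\delta\le1/N$ and $w_i<N$, so $j=0$. Also $\varphi(\alpha)=(j-\eta)\ln\alpha+O(1)$ as $\alpha\to\infty$. Termination therefore requires $j\le\eta$, so $j=0$ if $\eta<1$. $\square$

## 3. Neighborhoods preserved by the line search

For any $\alpha>0$ with $z^+\in F$, define
$$t:=\frac{\mu}{\mu^+}=\frac1{1+\lambda\alpha},\qquad h_i:=\frac{x_i}{x_i^+}+\frac{s_i}{s_i^+},\qquad h:=\sum_ih_i .$$
The next lemma relates the centrality of $z^+$ to the slope of $\varphi$. Its point is that the second-order terms $\Delta x_i\Delta s_i$ need not be estimated.

**Lemma 3.** *We have*
$$h_iw_i^+=t\big((2-\alpha\delta)w_i+\alpha\big), \tag{4}$$
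$$\alpha\varphi'(\alpha)=h-N\big(2-\delta(1-t)\big)=h-tN\big(2+\alpha\lambda(1+\lambda)\big), \tag{5}$$
$$g^+\ge\frac{tN}{h}\prod_i\big((2-\alpha\delta)w_i+\alpha\big)^{1/N}. \tag{6}$$

**Proof:** By (2), $h_ix_i^+s_i^+=x_is_i^++s_ix_i^+=\mu(2w_i+\alpha(1-\delta w_i))$, which is (4). Differentiating $\varphi$ gives
$$\alpha\varphi'(\alpha)=\delta N\,\frac{\mu^+-\mu}{\mu^+}-\sum_i\Big(\frac{x_i^+-x_i}{x_i^+}+\frac{s_i^+-s_i}{s_i^+}\Big)=\delta N(1-t)-2N+h .$$
This is the first form of (5), and the second follows from $1/t=1+\lambda\alpha$. For (6), multiply the equations (4) and use $\prod_i h_i\le(h/N)^N$. $\square$

Thus every step satisfying (3) has
$$g^+\ge\frac{\prod_i\big((2-\alpha\delta)w_i+\alpha\big)^{1/N}}{2+\alpha\lambda(1+\lambda)} . \tag{7}$$
If the step is short, then $2-\alpha\delta\ge0$. Since the geometric mean is superadditive on nonnegative vectors, we obtain
$$g^+\ge\frac{(2-\alpha\delta)\,g+\alpha}{(2-\alpha\delta)+\alpha(1+\lambda^2)} . \tag{8}$$
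The right-hand side is a convex combination of $g$ and $1/(1+\lambda^2)$. The capped rule can terminate only if $\eta\ge N$, so Lemmas 1 and 2 give the following result.

**Theorem 1.** *For every $\eta>0$, the iterates of the capped rule satisfy*
$$g_k\ge\min\Big\{g_0,\ \frac1{1+\eta^2/N^2}\Big\},$$
*and all limit points of the run are strictly complementary. For $\eta\ge N$ the capped rule is the exact rule.* $\square$

For example, take $\eta=\sqrt N$ and the standard starting point. Every iterate then satisfies
$$\sum_i(w_i-1-\ln w_i)=-N\ln g\le N\ln(1+1/N)<1,$$
so $0.15<w_i<3.2$ and $\|w-e\|_2$ is bounded by an absolute constant. The method follows the central path closely, although it never tests for centrality. The cap also leaves the $O(\sqrt nL)$ bound of [3] intact, since the step analyzed there has $\alpha_1<1$.

Long steps are harmless slightly below $\eta=N$. Suppose that $2\le n\le\eta<N$, so that $0<\delta\le1/N$, and that the step is long. The denominator in (7) is at most $3\alpha$, and so
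$$g^+\ge\frac13\prod_i(1-w_i/N)^{1/N}.$$
For an index $i$ with $w_i$ largest,
$$1-\frac{w_i}N=\frac1N\sum_{j\ne i}w_j\ge\frac nN\Big(\frac{g^N}N\Big)^{1/n}\ge\frac{g^{N/n}}4 .$$
For the other indices, $1-w_i/N\ge1/2$. Hence $g^+\ge g^{1/n}/12\ge\sqrt g/12\ge\min\{g,1/144\}$. Combining this with (8) and Lemmas 1 and 2, we have

**Theorem 2.** *If $\eta\ge n\ge2$, the iterates of the exact rule satisfy*
$$g_k\ge\min\Big\{g_0,\ \frac1{144},\ \frac1{1+\eta^2/N^2}\Big\},$$
*and all limit points of the run are strictly complementary.* $\square$

Proposition 2 below shows that the threshold $n$ cannot be lowered.

## 4. Runs that do not terminate

We now fix a problem and an infinite run of the exact rule. In view of Theorem 1 we assume that $0<\delta<1$. By (3) and (5), every step has $h\le2N$, and therefore
$$z^+\ge z/(2N). \tag{9}$$

**Proposition 1.** *The run has two limit points, possibly equal, whose midpoint is strictly complementary.*

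**Proof:** If there are only finitely many long steps, (8) and Lemma 1 apply. Otherwise let step $k$ be long, and consider the intermediate point $\bar z=z^k+(2/\delta)\Delta z^k$. As a function of $\alpha$, $h$ is convex, equals $2N$ at $0$, and is at most $2N$ at $\alpha_k$. So $h\le2N$ at $2/\delta$, and (6) gives $g(\bar z)\ge1/(1+\lambda)>1/2$.

Since $\mu$ is affine, $\bar\theta\bar z$ is a convex combination of $\theta_kz^k$ and $\theta_{k+1}z^{k+1}$. By Lemma 1,
$$\theta_kz^k+\theta_{k+1}z^{k+1}\ge2^{-N}z^*/(3N)$$
for every solution $z^*$. Now pass to a subsequence on which both terms converge. $\square$

It is harder to find a single strictly complementary limit point. By Lemma 1 there is one unless
$$g_k\to0. \tag{10}$$
We assume (10) and show that it forces $\eta=N/2$. The idea is that a long step multiplies $w-e$ by $-\delta/\lambda$, in a suitable limiting sense, and that the short steps between two long steps cannot change this outcome.

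First we note that the steps fall into two extreme classes. For a short step, (8) gives $g^+\ge\alpha/(2+2\alpha)$, so $\alpha_k\to0$ along the short steps. For a long step,
$$w_i^+\ge t/(8N^2)\qquad\text{for all }i. \tag{11}$$
This follows from (4) if $\delta w_i\le1/2$, and from (9) otherwise. So $t_k\to0$ and $\alpha_k\to\infty$ along the long steps. By (8) and (10), there are infinitely many of them.

Interchanging $x_i$ and $s_i$ for some indices affects neither (1) nor the method. We may therefore assume that there is a solution $(x^*,0)$ with $x^*>0$. Let $S$ be the set of positive $s$ such that $(x,s)\in z^0+D$ for some $x$. Adding a multiple of $x^*$ makes this $x$ positive. Since $(x^*)^Ts=N\mu_0$ on $S$, the set $S$ is bounded. Let $\hat s$ maximize $\sum_i\ln s_i$ over $S$, and choose $\hat x$ with $(\hat x,\hat s)\in F$. The optimality condition for $\hat s$ and (1) give, uniformly on $F$,
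$$\sum_is_i/\hat s_i=N,\qquad x^T\hat s=N\mu+\hat x^T(\hat s-s)=N\mu+O(1). \tag{12}$$
In particular $s\le N\hat s\le C_0e$ for a constant $C_0$.

**Lemma 4.** *Under (10), as $k\to\infty$ through the long steps, $s^k\to\hat s$ and*
$$\hat s\,x^{k+1}/\mu_{k+1}-e=-(\delta/\lambda)(w^k-e)+o(1).$$

**Proof:** Drop the index $k$, and put $v=\hat s/s$ and $\beta=s^+/s-e$. By (2),
$$sx^+/\mu=(1-\alpha\delta)w+\alpha e-w\beta . \tag{13}$$
By (12), $w^Tv=N+o(1)$ and $(x^+)^T\hat s/\mu=N(1+\lambda\alpha)+o(1)$. Taking the inner product of (13) with $v/\alpha$, we get
$$e^Tv=N+o(1)+\frac1\alpha\sum_iw_iv_i\beta_i .$$
Since $\beta_i\le Nv_i$ and $\alpha\to\infty$, the last term is at most $o(1)\,e^Tv$. Thus $e^Tv\le N+o(1)$. By (12), $\sum_i(v_i+1/v_i-2)\to0$, so $v\to e$.

In particular $\beta$ is bounded. Multiplying (13) by $t$, and using $t\to0$ and $t\alpha\to1/\lambda$, gives $sx^+/\mu^+=(e-\delta w)/\lambda+o(1)$. The result follows. $\square$

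For the short steps we need a bound on the direction that does not involve centrality. Bounds of this kind go back to the scaled projections of Stewart [9] and Todd [10]; see also Monteiro and Tsuchiya [5].

**Lemma 5.** *There is a constant $K$, depending only on $D$, such that*
$$\|(p,q)\|_\infty\le KM\|sp+xq\|_\infty$$
*whenever $(p,q)\in D$ and all components of $x$ and $s$ are at least $1/M$.*

**Proof:** A nonzero $d=(p,q)\in D$ is a sum of at most $2N$ vectors of minimal support in $D$ whose nonzero components agree in sign with those of $d$ [8]. Up to scaling there are finitely many vectors of minimal support. So, for a suitable $K$, one summand $(p',q')$ has all its nonzero components at least $\|d\|_\infty/K$ in absolute value. The same is then true of the corresponding components of $d$.

Suppose that the inequality fails. If $p_i'\ne0$, then $|s_ip_i|>|s_ip_i+x_iq_i|$, so $p_iq_i<0$ and $p_i'q_i<0$. Similarly, $q_i'\ne0$ implies $q_i'p_i<0$. This contradicts (1). $\square$

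**Lemma 6.** *Under (10), if $k<l$ are consecutive long steps, then $x^l/\mu_l-x^{k+1}/\mu_{k+1}\to0$ as $k\to\infty$.*

**Proof:** For large $k$ we have $\alpha_j\le1$ and $g_j\le1/4$ whenever $k<j<l$. Then (8) gives $g_{j+1}-g_j\ge\alpha_j/8$. Hence $\sum_{k<j<l}\alpha_j\le8g_l\to0$ and $\mu_l/\mu_{k+1}\to1$.

Put $a_j:=\alpha_j\mu_j$. If all components of $z^j$ are at least $1/M$, then (2) and Lemma 5 give
$$\|z^{j+1}-z^j\|_\infty\le KNMa_j. \tag{14}$$
Since $x^j/\mu_j$ is bounded, it suffices to find one $M$, independent of $k$, that serves for all $k<j<l$.

Write $W:=xs$ and $W_{\min}:=\min_iW_i$. For a nonempty index set $J$ and $M\ge1$, call $z$ *$(J,M)$-regular* if all its components are at least $1/M$ and $W_i\le MW_{\min}$ for $i\in J$. For large $k$, (9) and Lemma 4 give $s^{k+1}\ge\hat s/(4N)$, and (11) gives $x_i^{k+1}\ge\mu_k/(8N^2C_0)$. So $z^{k+1}$ is $(J,M_0)$-regular for a singleton $J$ and a constant $M_0$. We prove the following.

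*Claim. For each $M$ there is an $M'$, independent of $k$, with this property. If $J$ is a proper subset, $k<j_0\le l$, and $z^{j_0}$ is $(J,M)$-regular, then $z^{j_0},\dots,z^l$ are $(J,M')$-regular up to and including the first one, if any, that is $(J',M')$-regular for some $J'\supsetneq J$.*

Starting from $M_0$, the claim produces constants independent of $k$. By (10), for large $k$ no iterate is regular with these constants for the full index set. So at most $N-1$ applications of the claim prove the lemma.

Let $P$ be the complement of $J$ and $U:=\min_{i\in P}W_i$. Let $\bar W$ and $G$ be the arithmetic and geometric means of the $W_i$ over $J$. We will specify $M_1\ge M$, depending only on $M$, $N$, and $C_0$, and then take $\varepsilon\in(0,1)$ small. Constants in $O(\cdot)$ may depend on $M_1$ and the problem, but not on $\varepsilon$ or $k$.

Consider one of our short steps, taken from a $(J,M_1)$-regular point. By (14), (2), and $s,s^+\le C_0e$, we have for every $i$
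$$x_i^+-x_i=O(a),\qquad x_i(s_i^+-s_i)=O(a),\qquad W_i^+-W_i=O(a). \tag{15}$$
By (4), $W_i^+\ge(W_i+a)/(2N)$. Together with (9), this shows that $z^+$ is $(J,M_2)$-regular for some $M_2=O(1)$, and that
$$\bar W+a=O(W_{\min}^+). \tag{16}$$

Call a point *separated* if $W_{\min}\le\varepsilon U$. We show that the iterates stay $(J,M_1)$-regular as long as they stay separated. The claim then holds with $M'=\max\{M_1,M_2,1/\varepsilon\}$, because at the first iterate that is not separated we can add to $J$ an index attaining $U$.

So suppose that $j<l$, that $z^{j_0},\dots,z^j$ are $(J,M_1)$-regular, and that $z^{j_0},\dots,z^{j+1}$ are separated. For each of these steps, (15) and (16) give $\bar W+a=O(\varepsilon U^+)$ and $U^+=U+O(a)$. For small $\varepsilon$ it follows that
$$\bar W+a=O(\varepsilon U)=O(\varepsilon\mu). \tag{17}$$
Now
$$W_i^+=W_i+a(1-\delta w_i)+(x_i^+-x_i)(s_i^+-s_i).$$
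The last terms sum to zero by (1). For $i\in P$ they are $O(a^2/U)=O(\varepsilon a)$, by (15) and $x_i\ge U/C_0$. For $i\in J$ we have $w_i=O(\varepsilon)$. Thus
$$\bar W^+-\bar W=(1+O(\varepsilon))a .$$

Next, for $i\in P$,
$$h_i\ge\frac4{x_i^+/x_i+s_i^+/s_i}\ge\frac4{2+a/W_i}\ge2-\frac aU .$$
Since $h\le2N$, the mean of the $h_i$ over $J$ is at most $2+Na/U$. Multiplying the equations (4) over $J$, as in the derivation of (8), and using (17), we obtain
$$G^+\ge\frac{(2-\alpha\delta)G+a}{2+Na/U}=G+\frac{1-\delta G/\mu-NG/U}{2+Na/U}\,a=G+\Big(\frac12+O(\varepsilon)\Big)a .$$
For small $\varepsilon$, each step therefore has $a/2\le\bar W^+-\bar W\le2a$ and $G^+-G\ge a/4$.

Let a prime denote values at $z^{j+1}$. Since $G_{j_0}\ge\bar W_{j_0}/M$, summing gives $G'\ge\bar W'/(8M)$. As in Lemma 1(i),
$$\omega\bar W'\le W_i'\le N\bar W'\quad(i\in J),\qquad\omega:=(8M)^{-N}/3. \tag{18}$$
By separation $W'_{\min}$ is attained in $J$, so $W_i'\le(N/\omega)W'_{\min}$ on $J$. Also, for all $i$,
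$$x_i'\ge\omega\bar W_{j_0}/C_0\ge\omega/(C_0M^2).$$

It remains to bound $s'$ from below. We have $a_{j_0}+\dots+a_j\le2\bar W'=O(\varepsilon U')$. So by (15), for $i\in P$, $W_i\ge U'/2$ throughout these steps, and
$$s_i'-s_i^{j_0}=O(\varepsilon),\qquad x_i'-x_i^{j_0}=O(\bar W').$$
For small $\varepsilon$ this gives $s_i'\ge1/(2M)$ on $P$. By (1), it also gives $\sum_{i\in J}(x_i'-x_i^{j_0})(s_i'-s_i^{j_0})\ge-\bar W'$, whence
$$\sum_{i\in J}x_i's_i^{j_0}\le N(\bar W'+\bar W_{j_0})+\bar W'\le3N\bar W'.$$
So $x_i'\le3NM\bar W'$ on $J$, and (18) yields $s_i'\ge\omega/(3NM)$ there. Hence $z^{j+1}$ is $(J,M_1)$-regular for $M_1:=\max\{3NM,\,C_0M^2\}/\omega$, which depends only on $M$, $N$, and $C_0$, as required. $\square$

For consecutive long steps $k<l$, Lemmas 4 and 6 now give
$$w^l-e=-(\delta/\lambda)(w^k-e)+o(1).$$
By (10), $\min_iw_i^k\to0$, so the upper limit of $\|w^k-e\|_\infty$ along the long steps lies in $[1,N]$. This upper limit equals $\delta/\lambda$ times itself. Hence $\delta=\lambda$, that is, $\eta=N/2$. We have proved

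**Theorem 3.** *For every $\eta>0$, an infinite run of the exact rule has two limit points whose midpoint is strictly complementary. In particular, some limit point has $\tau+\kappa>0$, and if $\theta_kz^k$ converges, its limit is strictly complementary. If $\eta\ne(n+1)/2$, the run has a strictly complementary limit point.* $\square$

We do not know whether the last statement holds for $\eta=(n+1)/2$.

## 5. Examples of failure

In all our examples $A=I$ and $c=0$, so the linear program merely asks whether $b\ge0$. A vector $(p,q)$ lies in $D$ exactly when
$$p_i=b_ip_N\quad(i\le n),\qquad q_N=-\sum_{i\le n}b_iq_i . \tag{19}$$

**Proposition 2.** *If $1\le\eta<n$ and $b=0$, there is a starting point from which the exact rule terminates in one step with $\tau=\kappa=0$.*

**Proof:** Let $\tau^0=n/(n-\eta)$, and let all other components of $z^0$ be $1$. Then $w_N=1/\delta$. By (2) and (19), $\Delta x=0$, $\Delta s_N=0$, and $\Delta s_1=\dots=\Delta s_n>0$. If $\sigma$ is the common value of $s_1,\dots,s_n$ along this ray, then
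$$f=(N-\eta)\ln(n\sigma+\tau^0)-n\ln\sigma+\text{constant}.$$
This is strictly decreasing in $\sigma$, because $N-\eta\le n$. $\square$

Starting on the central path does not prevent such a failure.

**Proposition 3.** *If $5\le\eta\le N/3$, there is a $b\in\mathbf R^n$ with $b_1<0$ for which the exact rule, from the standard starting point, terminates in two steps with $\tau=\kappa=0$.*

**Proof:** We construct the iterate $z^1=(x,s)$ first, and then $b$. For $\xi\in[0,1]$ let
$$w_1=\frac1{1+\xi\eta},\quad w_2=\frac1{1+(1-\xi)\eta},\quad w_3=\dots=w_n=\bar w,\quad w_N=\frac1\delta,$$
with $\bar w$ chosen so that $e^Tw=N$. Put $E:=(N-3)(\bar w-1)=3-1/\delta-w_1-w_2$. Since $1/\delta\le3/2$, $w_1+w_2\le7/6$, and $\delta+1/\delta\ge2$, we have $0<E<2-\lambda$. Hence $1<\bar w<1/\delta$, and
$$\sum_i1/w_i-N=\eta-\lambda-E/\bar w\in(\eta-2,\eta).$$
We can therefore define $a>3$ by
$$\sum_i1/w_i-N=\eta a/(2+a). \tag{20}$$

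Since $(2+a)^2/(4(1+a))>25/16>w_i$, the equations
$$x_i+s_i=2+a,\qquad x_is_i=(1+a)w_i$$
determine two distinct positive numbers, which are continuous in $\xi$. They lie in $(1,1+a)$ if $w_i>1$, equal $1$ and $1+a$ if $w_i=1$, and lie on opposite sides of $[1,1+a]$ if $w_i<1$. Let $x_i$ be the larger one for $i=2$, and the smaller one otherwise. Then $x_i>1$ for $i\ge2$, and $x_1\le1$ with equality only for $\xi=0$.

Consider
$$\Gamma(\xi):=\sum_{i\le n}(1-\delta w_i)(1-1/x_i).$$
Clearly $\Gamma(0)>0$. At $\xi=1$ we have $x_1<w_1$, so the first term is less than $-\eta^2/(1+\eta)\le-5\eta/6$. The second term is less than $\lambda\le1/3$. Each remaining term is less than $2\lambda/3$, because $x_i<2\bar w<3$. Thus $\Gamma(1)<1/3-\eta/6<0$. Fix $\xi\in(0,1)$ with $\Gamma(\xi)=0$, and set $b_i:=(x_i-1)/(x_N-1)$. Then $b_1<0$.

We have $(x-e)^T(s-e)=0$, so $z^1-z^0\in D$ by (19). Since $(x-e)+(s-e)=ae$, the point $z^1$ lies on the first search ray, at $\lambda\alpha=a$. At the point of this ray with $\lambda\alpha=\sigma$, the normalized products are $e+\zeta u$, where $\zeta=\sigma^2/(1+\sigma)$, $u=(x-e)(s-e)/a^2$, and $e^Tu=0$. By (4) and (5), $\varphi'$ there has the sign of
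$$\frac1\zeta\Big(\sum_i\frac1{1+\zeta u_i}-N-\frac{\eta\sigma}{2+\sigma}\Big)=\sum_i\frac{\zeta u_i^2}{1+\zeta u_i}-\frac{\eta(1+\sigma)}{\sigma(2+\sigma)} .$$
This expression is strictly increasing in $\sigma$, and it vanishes at $\sigma=a$ by (20). So $z^1$ is the unique minimizer.

At $z^1$, the vector with $\Delta x=0$ and $\Delta s=\mu(e-\delta w)/x$ satisfies (2). It lies in $D$ because $\Delta s_N=0$ and $\Gamma(\xi)=0$. Since $\Delta s_i>0$ for $i\le n$, we have $\varphi(\alpha)=(1-\eta)\ln\alpha+O(1)\to-\infty$. So the run terminates with $\tau=\kappa=0$. $\square$

Our last example shows that the conclusion of Theorem 3 cannot be extended to all limit points.

**Proposition 4.** *If $5\le\eta\le N/3$ and $b=0$, some infinite run of the exact rule has a limit point with $\tau=\kappa=0$.*

**Proof:** Interchange $x_i$ and $s_i$ for $i\le n$, so that $D=\mathbf R^N\times\{0\}$, and take $s^0=e$. Then $s=e$ and $\theta x=\mu_0w$ throughout. Let $r:=\delta/\lambda\ge2$. For $d\in[1,r)$, let $u_1=-d$, $u_N=1$, and $u_i=(d-1)/(N-2)<1$ otherwise, so that $e^Tu=0$. On $(-1,1/d)$ define $\psi(y):=-\sum_i\ln(1+yu_i)$. Then
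$$\psi'(y)=y\sum_i\frac{u_i^2}{1+yu_i}.$$
The value $\psi'(1/r)$ is $2r/(r^2-1)$ at $d=1$ and tends to $\infty$ as $d\to r$. Choose $d$ so that it equals $\eta r/(r^2-1)$. The squares of the positive $u_i$ have sum $Q\le d\le d^2$, so
$$\frac{\eta r^2}{r^2-1}=\sum_i\frac{u_i^2}{1+u_i/r}\ge\frac{d^2r}{r-1}+\frac{Qr}{r+1}\ge\frac{\|u\|^2r^2}{r^2-1}.$$
Thus $\|u\|^2\le\eta$, and the Cauchy-Schwarz inequality gives $(\psi')^2\le\eta y^2\psi''$. The function $R(y):=y+\eta/\psi'(y)$ therefore satisfies $R'(y)\le1-1/y^2<0$ for $y\ne0$. Moreover $R(1/r)=r$, and $R$ extends smoothly to $y=-1$ with $R(-1)=-1$ and $R'(-1)=1-\eta$.

If $w=e+\sigma u$ with $\sigma\ne0$, then (2) gives $w^+=e+yu$ with $y=((1+r)t-r)\sigma$, and
$$\varphi=\eta\ln|y+r\sigma|+\psi(y)+\text{constant}.$$
If $-r\sigma\notin[-1,1/d]$, the ray leaves $F$, so a minimizer exists. It is the unique $y$ of sign opposite to $\sigma$ with $R(y)=-r\sigma$. For small $\zeta>0$, two steps therefore act on $\sigma$ by
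$$\frac1r+\zeta\ \mapsto\ -1+\frac{r\zeta}{\eta-1}+o(\zeta)\ \mapsto\ \frac1r+\chi\zeta+o(\zeta),$$
where
$$0<\chi=\frac{r^2}{(\eta-1)|R'(1/r)|}\le\frac{r^2}{(\eta-1)(r^2-1)}<1 .$$
If we start at $\sigma=1/r+\zeta$ with $\zeta>0$ small, the run is infinite and $w^k\to e-u$ along the odd iterates. The resulting limit point has $\tau=\kappa=0$. $\square$

Lemma 2, Theorem 3, and Propositions 2 and 3 together settle the question raised in the introduction.

**Theorem 4.** *Let $\eta>0$. There are a linear program in $n$ variables and a starting point for which every limit point of the exact rule has $\tau=\kappa=0$ if and only if $1\le\eta<n$. Any such run is finite. If $5\le\eta\le(n+1)/3$, and in particular if $\eta=\sqrt{n+1}$ and $n\ge24$, the starting point can be taken to be the standard one.* $\square$

## 6. Extensions

Here we let $x$ and $s$ lie in a symmetric cone of rank $N=n+1$, including the factor for $\tau$ and $\kappa$. This covers second-order cone and semidefinite programming. We use the trace inner product and the determinant of the associated Euclidean Jordan algebra [1], and set
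$$f:=(N-\eta)\ln\langle x,s\rangle-\ln\det x-\ln\det s,\qquad g:=(\det x\det s)^{1/N}/\mu,$$
with $\mu:=\langle x,s\rangle/N$. Equation (1) still holds.

The Nesterov-Todd scaling [6], followed by division by $\sqrt\mu$, takes $x$ and $s$ to a common point $v$. In these coordinates the direction satisfies $\Delta x+\Delta s=v^{-1}-\delta v$. We let $w_1,\dots,w_N$ be the eigenvalues of $v^2$. Strictly complementary solutions need not exist. We call a solution *maximally complementary* if it dominates a positive multiple of every solution in the order of the cone.

**Proposition 5.** *With $h:=\langle v,(x^+)^{-1}+(s^+)^{-1}\rangle$ in the scaled coordinates, (5) and (6) still hold. So does Lemma 1, and so does Lemma 2 with "maximally" in place of "strictly".*

**Proof:** Equation (5) follows as before, since $\langle x^+-v,(x^+)^{-1}\rangle=N-\langle v,(x^+)^{-1}\rangle$. For interior points $p$ and $q$ of the cone,
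$$\langle p,q\rangle\ge N(\det p\det q)^{1/N},\qquad\det(p^{-1}+q^{-1})=\frac{\det(p+q)}{\det p\,\det q}.$$
Both statements reduce, by an automorphism of the cone, to the case where $p$ is the identity, and then follow from the spectral decomposition of $q$. Now $x^++s^+=(2-\alpha\delta)v+\alpha v^{-1}$ is a function of $v$, even though $x^+$ and $s^+$ need not commute with $v$. Hence
$$\Big(\frac hN\Big)^N\ge\frac{\det v\,\det(x^++s^+)}{\det x^+\det s^+}=\frac{\prod_i((2-\alpha\delta)w_i+\alpha)}{(g^+/t)^N},$$
which is (6).

For Lemma 1(i), $\langle x^*,s\rangle\le N\mu_0$ gives $x^*\preceq N\mu_0s^{-1}$, while $x\succeq\mu(\min_iw_i)s^{-1}$. So $\theta x\succeq(\min_iw_i)x^*/N$, and similarly for $s$. For Lemma 1(ii), let $p$ and $q$ list the eigenvalues of $\Delta x$ and $\Delta s$ relative to $v$. We still have $\varphi'(0)=-\rho^2$ and $\|(p,q)\|^2\le\rho^2/\min_iw_i$, which is all that was used.

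The proof of Lemma 2 applies with $j$ the rank deficiency of $\Delta x+\Delta s$. If $j=0$, then by (1) every solution lies in the face generated by $\Delta z$, so the terminal solution is maximally complementary. $\square$

The function $h$ is still convex in $\alpha$ and equals $2N$ at $\alpha=0$. The proofs of Theorems 1 and 2 and of Proposition 1 use nothing else, and we obtain

**Corollary 1.** *Theorems 1 and 2 and Proposition 1 hold for symmetric cone programming with the Nesterov-Todd direction, with "maximally complementary" in place of "strictly complementary".* $\square$

Lemma 5 depends on polyhedrality, and we make no claim that the last statement of Theorem 3 extends to other cones.
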